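# The Spread Ceiling: Limits of Mean-Only Certificates for Gaussian-Smoothed Nearest Neighbor Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

RetrievalGuard certifies 1-nearest neighbor retrieval against $\ell_2$ attacks by averaging a bounded encoder over Gaussian noise and computing a radius from the averaged embeddings. We determine how far this approach can go when the encoder, the embedding dimension, the noise level and the formula for the radius are all optimized. Take any image distribution with finite second moment, and let $S^2$ be the largest variance of a real 1-Lipschitz function under it. Suppose the encoder is fixed before the query and a negative gallery image are drawn. We prove that every valid certificate reading only labels and averaged embeddings has mean squared radius $O(S^2)$, even with exact expectations. On two-image galleries, a one-bit encoder attains this bound up to a universal constant, for every such distribution. On the same galleries, one additional exact statistic raises the optimum to the order of the total variance of the data, which can be $d$ times larger in dimension $d$. Our main tool is a dimension-free concentration inequality for Gaussian-smoothed maps into a Euclidean ball, which remains effective arbitrarily close to the boundary.

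## 1. Introduction

Retrieval systems for products, faces and documents share one design. An encoder is trained once and is then used to search among classes it has never seen. RetrievalGuard (Wu et al., 2022) makes such a system provably robust. It replaces an encoder $h$ satisfying $\|h\|\le1$ by
$$g(x)=\mathbb E\,h(x+\sigma Z),\qquad Z\sim\mathcal N(0,I_d).$$
Let the margin $m$ be the distance from $g(x)$ to the nearest negative embedding minus its distance to the nearest positive one. When $m>0$, RetrievalGuard certifies the radius
$$r_{\rm RG}=2\sigma\,\Phi^{-1}\!\left(\tfrac12+\tfrac m8\right),\tag{1}$$
where $\Phi$ is the standard normal distribution function.

There is much room to improve (1). It never exceeds $1.35\sigma$, whereas the Neyman–Pearson radius of Cohen et al. (2019) grows without bound as a smoothed output approaches the end of its range. One can also train a better encoder, raise the embedding dimension, or tune $\sigma$. We ask what all these improvements can achieve together.

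**Challenges.** If the gallery were fixed before the query was drawn, retrieval would be a classifier, and concentration of measure would limit its robustness. But a test gallery contains images related to the query. With a copy of the query in the gallery, smoothed retrieval on standard Gaussian data can be robust at radius of order $\sqrt d$ (Section 4.3). A small upper bound must therefore come from what the certificate cannot see.

Bounding the margin is not enough either. Near the boundary of the ball, an arbitrarily small margin can support a large certificate. We must compare the distances between embeddings with their distances to the boundary, and the latter can vary over many orders of magnitude from one image to another.

**Our setting.** A certificate is *mean-only* if it is a function of the labels and the exact smoothed embeddings of the query and gallery, and is valid for all unit-norm encoders and all inputs in $\mathbb R^d$. Images follow a distribution $\mathcal D$ with finite second moment. The encoder may depend on $\mathcal D$ in any way, but not on the realized test images. This models the evaluation of Wu et al. (2022), whose training and test classes are disjoint. The *spread* $S$ of $\mathcal D$ is the largest standard deviation of a real 1-Lipschitz function of a random image.

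**Summary of contributions.**

- We prove a ceiling. If the query and one negative have law $\mathcal D$, every mean-only radius satisfies $\mathbb E r^2\le CS^2$ for a universal constant $C$. We also bound its tail, and the certified Recall@$K$, by the concentration function of $\mathcal D$ (Theorem 3.8).
- We show that the ceiling has the right order for every $\mathcal D$. When the gallery holds a copy of the query and one independent negative, the supremum of $\mathbb E r^2$ over $\{\pm1\}$-valued encoders and noise levels is at least $S^2/4$ (Proposition 4.1).
- We identify information that removes the ceiling. On the same galleries, a certificate that also knows the top eigenvalue of $\operatorname{Cov}h(x+\sigma Z)$ reaches $\mathbb E r^2=\Theta(\operatorname{tr}\operatorname{Cov}\mathcal D)$, for a suitable encoder and large $\sigma$ (Proposition 4.2).

## 2. Related Works

**Smoothed embeddings.** Wu et al. (2022) and Pautov et al. (2022) combine a margin with a global continuity bound for $g$. Korzh et al. (2025) and Xia et al. (2026) apply the Neyman–Pearson bound to a scalar projection of $g$. Wu et al. show that their continuity bound is attained by a particular encoder at particular pairs of inputs. That leaves open what the best encoder can certify on random data. Our results apply to all four methods (see Remark 3.9).

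**Limits of robustness.** Blum et al. (2020), Kumar et al. (2020a), Yang et al. (2020) and Wu et al. (2021) bound certified radii in terms of the magnitude of the noise. These bounds weaken as the noise grows. Gilmer et al. (2018), Fawzi et al. (2018) and Mahloujifar et al. (2019) use concentration of the data to bound the true robustness of classifiers. Their results are the closest in form to ours. The quantity $S^2$ is the spread constant of Alon et al. (1998).

**Certificates with more information.** Output distributions (Kumar et al., 2020b), gradients (Mohapatra et al., 2020) and variances (Schuchardt et al., 2023; Zhang & Frank, 2026) can strengthen smoothing certificates. The certificate in Section 4.2 is the scalar variance bound, in the form given by Zhang & Frank, applied in every direction. We use it for comparison and do not claim it as new.

**Novelties and difference from earlier limits.** Our bound is uniform in the noise level, the encoder and the certificate, and it is matched separately for each distribution. To our knowledge it is the first such characterization for smoothed retrieval. It shows that the concentration limit on classifiers also governs mean-only certification of retrieval, although retrieval itself is not subject to that limit.

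## 3. The Spread Ceiling

Let $d\ge2$ and $k\ge1$. Write $\mathbb B$ for the closed Euclidean unit ball of $\mathbb R^k$ and $\mathbb B^\circ$ for its interior. An *encoder* is a Borel map $h:\mathbb R^d\to\mathbb B$ that is not almost everywhere constant. Its smoothing $g$ takes values in $\mathbb B^\circ$, because
$$0<\mathbb E\|h(x+\sigma Z)-g(x)\|^2\le1-\|g(x)\|^2.\tag{2}$$

We write $Tf(x)=\mathbb Ef(x+Z)$ for unit Gaussian smoothing in any dimension, and $G$ for a standard normal scalar. We set $\operatorname{sign}0=1$. The letter $C$ denotes a universal constant that may change between occurrences. Dividing all input lengths by $\sigma$ reduces our statements to $\sigma=1$.

**Intuition of the ceiling.** A mean-only certificate must hold for every encoder that could have produced the observed embeddings. We first estimate how short a perturbation turns one embedding into another under some encoder. We then show that this length is $O(S)$ for the embeddings of two typical images, however far apart the images are.

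### 3.1. What a mean-only certificate can guarantee

A gallery consists of images $y_1,\dots,y_N$ with labels $\ell_1,\dots,\ell_N$. For a query with label $\ell$, the items labeled $\ell$ are positives and the others are negatives. A vector $v$ is *$K$-correct for $\ell$* if there is a positive, and fewer than $K$ negative embeddings are at least as close to $v$ as the nearest positive embedding. For $K=1$, this says that the margin at $v$ is positive.

**Definition 3.1 (Mean-only certificate).** Fix $d,k,\sigma,K$. A mean-only certificate is a Borel function
$$r=r\big(\ell,g(x);(\ell_j,g(y_j))_{j\le N}\big)\in[0,\infty]$$
with the following property. For every encoder with $\|h\|\equiv1$, every query and every gallery, $g(x+\delta)$ is $K$-correct for $\ell$ whenever $\|\delta\|<r$.

Requiring validity only for unit-norm encoders enlarges the class of certificates. For these encoders (2) ends in an equality, so the class includes certificates that use the total variance of the noisy embedding.

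**Definition 3.2 (Collision cost).** Put $\Lambda(u)=\Phi^{-1}(\frac{1+u}2)$ and $\varepsilon(\mu)=1-\|\mu\|^2$. For $\mu,\nu\in\mathbb B^\circ$, define $\rho(\mu,\nu)\ge0$ by
$$\rho(\mu,\nu)^2=\big(\Lambda(\|\mu\|)-\Lambda(\|\nu\|)\big)^2+\log\left(1+\frac{\|\mu-\nu\|^2}{\min\{\varepsilon(\mu),\varepsilon(\nu)\}}\right).$$

**Lemma 3.3.** *If $t\ge6\rho(\mu,\nu)$, there is a Borel map $f:\mathbb R\to\mathbb B$ with $Tf(0)=\mu$ and $Tf(t)=\nu$.*

The construction is given in Appendix A. We next extend it to reproduce the whole gallery exactly.

**Lemma 3.4.** *Fix an encoder, a gallery and a query $(x,\ell)$. If $\nu\in\mathbb B^\circ$ is not $K$-correct for $\ell$, every mean-only certificate satisfies $r\le6\sigma\rho(g(x),\nu)$.*

*Proof.* Take $\sigma=1$ and any $t>6\rho(g(x),\nu)$. Set
$$w=(g(x),\nu,g(y_1),\dots,g(y_N)).$$
By continuity, there is $\eta>0$ such that every tuple $w'=(\mu',\nu',\nu'_1,\dots,\nu'_N)$ with $\|w'-w\|\le\eta$ has entries in $\mathbb B^\circ$ and satisfies $6\rho(\mu',\nu')\le t$. For $L\ge4t$, consider the convex set
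$$\mathcal K_L=\big\{(Tf(0),Tf(t),Tf(L),\dots,Tf(NL)):\ f:\mathbb R\to\mathbb B\text{ Borel}\big\}.$$

Given $w'$, take the map of Lemma 3.3 for $(\mu',\nu',t)$. Overwrite it by $\nu'_j$ on $[jL-L/2,\,jL+L/2)$ for each $j$. Every entry of the resulting tuple is within $2\mathbb P(|G|\ge L/4)$ of the corresponding entry of $w'$. So for large $L$, all these $w'$ lie within $\eta/2$ of $\mathcal K_L$.

It follows that $w\in\mathcal K_L$. Otherwise, separation gives a unit vector $e$ with $\langle e,u-w\rangle\le0$ for all $u\in\mathcal K_L$, and $w+\eta e$ is at distance at least $\eta$ from $\mathcal K_L$.

Let $f$ realize $w$. Write $\hat f=f/\|f\|$, taking a fixed unit vector where $f=0$, and define
$$h'(z)=\hat f(z_1)\operatorname{sign}\left(\frac{1+\|f(z_1)\|}2-\Phi(z_2)\right).$$
This encoder has unit norm, and $Th'(se_1)=Tf(s)$ for all $s$. Give it the query $0$ and the gallery images $jLe_1$, with the original labels. The certificate receives the original input, but the perturbation $te_1$ produces the embedding $\nu$. Hence $r\le t$. ∎

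### 3.2. Concentration of a smoothed embedding

**Definition 3.5 (Spread and concentration function).** For $X\sim\mathcal D$ with $\mathbb E\|X\|^2<\infty$, let
$$S^2=\sup_{f:\mathbb R^d\to\mathbb R\ \text{1-Lipschitz}}\operatorname{Var}f(X),\qquad
\alpha(t)=\sup_{H\text{ closed},\ \mathcal D(H)\ge1/2}\mathbb P(\operatorname{dist}(X,H)>t).$$

If a function $f$ vanishes with probability at least $p$, Cauchy–Schwarz gives $(\mathbb Ef)^2\le(1-p)\mathbb Ef^2$. Therefore, for closed $A$ of positive mass,
$$\mathbb E\operatorname{dist}(X,A)^2\le S^2/\mathcal D(A).\tag{3}$$

We need four standard facts. Write $\|f\|_{p,x}=(\mathbb E\|f(x+Z)\|^p)^{1/p}$.

**Lemma 3.6.** *Let $f:\mathbb R^d\to\mathbb R^k$ be bounded and Borel, and let $t=\|x-y\|$.*

*(a) $\|f\|_{3/2,y}\le e^{t^2}\|f\|_{2,x}$.*

*(b) $\|Tf(y)-Tf(x)\|\le3te^{3t^2}\|f\|_{3/2,x}$.*

*(c) If $f$ takes values in $[-1,1]$ and $|Tf|<1$, then $\Lambda\circ Tf$ is 1-Lipschitz.*

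*(d) Let $\xi\sim\mathcal N(0,I_k)$ and $u_\xi=T(\|f\|\operatorname{sign}\langle\xi,f\rangle)$. Then*
$$\|Tf(x)-Tf(y)\|^2\le\tfrac\pi2\,\mathbb E_\xi\big(u_\xi(x)-u_\xi(y)\big)^2.$$

Part (c) is the Lipschitz form of the Neyman–Pearson bound (Salman et al., 2019). Part (a) is a Gaussian Harnack inequality (cf. Wang, 1997). Part (d) is the rounding behind the little Grothendieck inequality (Rietz, 1974). Appendix B proves (a), (b) and (d).

By (c), when $\sigma=1$ the function
$$\zeta(x)=\Lambda(\|g(x)\|)=\sup_{\|e\|=1}\Lambda(\langle e,g(x)\rangle)$$
is 1-Lipschitz. This controls the first term of $\rho$. The work lies in the second term.

**Theorem 3.7.** *For every $\mathcal D$ with finite second moment, every encoder and every $\sigma>0$, there is a closed set $H$ with $\mathcal D(H)\ge1/2$ such that, for all $x,y\in\mathbb R^d$,*
$$\sigma\rho(g(x),g(y))\le C\big(S+\operatorname{dist}(x,H)+\operatorname{dist}(y,H)\big).$$

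*Proof.* Take $\sigma=1$, and let $X,Y\sim\mathcal D$ be independent. The function
$$s(x)=\|h-g(x)\|_{3/2,x}$$
is positive and continuous. Let $\tau>0$ be a median of $s(X)$. The closed sets $A=\{s\le\tau\}$ and $B=\{s\ge\tau\}$ each have mass at least $1/2$. We compare both $\sqrt{\varepsilon(g(x))}$ and $\|g(x)-g(y)\|$ with $\tau$.

*Step 1: distance to the boundary.* Let $x$ be arbitrary and $b\in B$. The triangle and Jensen inequalities give $s(b)\le2\|h-g(x)\|_{3/2,b}$. Choose $b$ nearest to $x$. By Lemma 3.6(a) and (2),
$$\tau\le2e^{\operatorname{dist}(x,B)^2}\sqrt{\varepsilon(g(x))}.\tag{4}$$

*Step 2: a coarse cluster of embeddings.* Set $a=1+10S$, $\beta=\Phi(-a)$ and $W=200\tau/\beta$. Since $\beta\ge(2\pi)^{-1/2}e^{-(a+1)^2/2}$,
$$\tau\le W\le C\tau e^{CS^2}.\tag{5}$$

Color the embedding space with random stripes, as in Datar et al. (2004). For independent $\xi\sim\mathcal N(0,I_k)$ and $U$ uniform on $[0,1]$, put
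$$\psi(v)=(-1)^{\lfloor\langle\xi,v\rangle/W+U\rfloor}.$$
Given $\xi$, two vectors $v,v'$ receive different colors with probability $\operatorname{dist}(\theta,2\mathbb Z)$, where $\theta=\langle\xi,v-v'\rangle/W$. This lies between $(1-\cos\pi\theta)/4$ and $|\theta|$. Averaging over $\xi$ gives
$$\tfrac14\left(1-e^{-\pi^2\|v-v'\|^2/(2W^2)}\right)\le\mathbb P(\psi(v)\ne\psi(v'))\le\frac{\|v-v'\|}W.\tag{6}$$
The left side exceeds $0.24$ when $\|v-v'\|\ge W$.

Call $x$ *stable* for $\psi$ if $\mathbb P_Z\big(\psi(h(x+Z))\ne\psi(g(x))\big)\le\beta$. For $x\in A$, (6) bounds the mean of this probability over $\psi$ by $\tau/W=\beta/200$. By Markov's inequality, each $x\in A$ is unstable with probability at most $1/200$.

Now fix $\psi$, and suppose two stable points $x,y$ have $\psi(g(x))\ne\psi(g(y))$. Then $\psi\circ h$ is not almost everywhere constant, so $\Lambda\circ T(\psi\circ h)$ is 1-Lipschitz by Lemma 3.6(c). This function is at least $a$ at one of the points and at most $-a$ at the other. By the definition of $S$, the probability that $(X,Y)$ is such a pair is at most $2S^2/(2a)^2\le1/200$. Combining these estimates,
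$$0.24\,\mathbb P\big(X,Y\in A,\ \|g(X)-g(Y)\|\ge W\big)\le\frac3{200}.$$

The probability on the left is thus at most $1/16$, while $\mathbb P(X,Y\in A)\ge1/4$. Fixing a suitable value of $Y$, we find $c\in\mathbb R^k$ such that
$$A'=\{x\in A:\|g(x)-c\|\le W\}$$
has mass at least $3/16$. Moreover,
$$\|h-c\|_{3/2,x}\le\tau+W\le2W\qquad(x\in A').\tag{7}$$

*Step 3: shrinking the cluster.* When $S$ is small, we need to gain a factor $S$. Define $u_\xi$ as in Lemma 3.6(d), with $f=h-c$. Let $x,y\in A'$.

- If $\|x-y\|\le1$, Lemma 3.6(b) and (7) give $|u_\xi(x)-u_\xi(y)|\le6e^3W\|x-y\|$.
- If $\|x-y\|>1$, the same bound holds because (7) gives $|u_\xi|\le2W$ on $A'$.

So each $u_\xi$ is $6e^3W$-Lipschitz on $A'$. By McShane's extension theorem, its restriction to $A'$ extends to $\mathbb R^d$ with the same constant. Apply the definition of $S$ to the extension, average over $\xi$, and use Lemma 3.6(d). Since $\mathcal D(A')\ge3/16$, we obtain
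$$\mathbb E\big[\|g(X)-g(Y)\|^2\ \big|\ X,Y\in A'\big]\le CW^2S^2.$$

Fix a suitable value of $Y$ again and apply Markov's inequality. This yields $c'\in\mathbb R^k$ and a closed set $A''\subseteq A'$, of mass at least $3/32$, on which $\|g-c'\|\le CWS$. For arbitrary $x$, apply Lemma 3.6(b) to $h-c$ at the nearest point of $A''$. By (7),
$$\|g(x)-c'\|\le CWS+6W\operatorname{dist}(x,A'')\,e^{3\operatorname{dist}(x,A'')^2}.\tag{8}$$

*Step 4: cancelling $\tau$.* The function
$$\varphi(x)=\operatorname{dist}(x,A'')+\operatorname{dist}(x,B)+|\zeta(x)-\mathbb E\zeta(X)|$$
is 3-Lipschitz. By (3), $\mathbb E\varphi(X)\le(\sqrt{32/3}+\sqrt2+1)S\le6S$. Hence $H=\{\varphi\le12S\}$ has mass at least $1/2$.

Given $x,y$, put $D=S+\operatorname{dist}(x,H)+\operatorname{dist}(y,H)$. Then $\varphi(x),\varphi(y)\le12D$, and so $|\zeta(x)-\zeta(y)|\le24D$. By (4), (5) and (8),
$$\|g(x)-g(y)\|^2\le C\tau^2D^2e^{CD^2},\qquad\min\{\varepsilon(g(x)),\varepsilon(g(y))\}\ge\tfrac14\tau^2e^{-CD^2}.$$
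Using $1+ue^u\le e^{2u}$ for $u\ge0$, we conclude that
$$\rho(g(x),g(y))^2\le(24D)^2+\log\big(1+CD^2e^{CD^2}\big)\le CD^2.\qquad∎$$

### 3.3. Bounding the certified radius

For a test set of queries, let $\mathrm{Recall@}K(u)$ be the fraction whose certified radius exceeds $u$. For $K=1$ this is the metric of Wu et al. (2022).

**Theorem 3.8 (Spread ceiling).** *There is a universal constant $C$ with the following property. Fix $\mathcal D$ with finite second moment, an encoder of any embedding dimension, a noise level and a mean-only certificate. Let $t\ge0$.*

*(i) Let $K=1$. Suppose the query and one designated negative each have marginal law $\mathcal D$. Then, whatever the rest of the gallery is,*
$$\mathbb E r^2\le CS^2,\qquad\mathbb P\big(r>C(S+t)\big)\le2\alpha(t).$$

*(ii) Let $K\ge1$. Suppose $M$ queries each have marginal law $\mathcal D$, and at most $n$ of them share any label. Then, for any common gallery, which may depend on the queries,*
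$$\mathbb E\ \mathrm{Recall@}K\big(C(S+t)\big)\le\frac{Kn}M+\alpha(t).$$

*Proof.* Take $H$ from Theorem 3.7. It depends only on $\mathcal D$, $h$ and $\sigma$.

(i) Call the query $X$ and the negative $Y$. The vector $g(Y)$ is not 1-correct, since a negative embedding lies at distance zero from it. Lemma 3.4 and Theorem 3.7 give
$$r\le C\big(S+\operatorname{dist}(X,H)+\operatorname{dist}(Y,H)\big).$$
The moment bound follows from (3), and the tail bound from a union bound.

(ii) Fix $x_0\in H$ and put $\nu=g(x_0)$. Suppose a query has $\operatorname{dist}(x,H)\le t$ and $r>C(S+t)$. By Theorem 3.7, $r>6\sigma\rho(g(x),\nu)$. By Lemma 3.4, $\nu$ is then $K$-correct for the label of that query.

A vector is $K$-correct for at most $K$ labels. To see this, choose among these labels one whose nearest item is farthest from $\nu$. Each of the others supplies a negative that is at least as close, so there are fewer than $K$ others.

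Thus at most $Kn$ of the certified queries lie within distance $t$ of $H$. The expected fraction of queries that lie farther away is at most $\alpha(t)$. ∎

**Remark 3.9 (Other retrieval rules).** Lemma 3.4 uses no property of the retrieval rule except that it fails at $\nu$. The encoder $h'$ can also be reset at finitely many points without changing its smoothing. Part (ii) therefore holds for any rule that returns at most $K$ labels from the smoothed query embedding and stored gallery vectors. It still holds if the certificate also reads the clean embeddings $h(x)$ and $h(y_j)$. This covers the prototype and cosine rules of Pautov et al. (2022), Korzh et al. (2025) and Xia et al. (2026).

**Remark 3.10 (The constant for RetrievalGuard).** We have not optimized $C$. For formula (1), Lemma 3.6(d) alone gives a small constant. A smoothed $[-1,1]$-valued function is $\sqrt{2/\pi}/\sigma$-Lipschitz, so for independent $X,Y\sim\mathcal D$,
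$$\mathbb E\|g(X)-g(Y)\|^2\le2S^2/\sigma^2.$$
Convexity gives $r_{\rm RG}\le\Phi^{-1}(3/4)\,\sigma m$ for $0\le m\le2$. If $X$ is the query and $Y$ is a negative, then $m\le\|g(X)-g(Y)\|$. Counting failed queries as radius zero, we get $\mathbb E r_{\rm RG}^2\le0.91S^2$.

**New techniques compared to margin bounds.** The short argument of Remark 3.10 cannot handle general certificates, since $\rho$ divides by a quantity $\varepsilon$ that may be arbitrarily small. Theorem 3.7 measures everything against the median fluctuation $\tau$, which then cancels. The exponent $3/2$ makes this possible. Being below 2, it lets a fluctuation at one image force variance at nearby images. Being above 1, it still controls the movement of the mean. The stripes supply a common center for many embeddings, which lets the rounding in Step 3 work at the scale $\tau$.

## 4. Examples

We now show that the ceiling is attained, and that a little more information removes it. In the *two-image test*, $X,Y\sim\mathcal D$ are independent. The query is $X$, and the gallery holds $X$ as its positive and $Y$ as its negative. Throughout this section $K=1$ and all statistics are exact.

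### 4.1. One bit attains the ceiling

**Proposition 4.1.** *Let $\mathcal D$ have finite second moment. In the two-image test, taking suprema over $\{\pm1\}$-valued encoders, noise levels and mean-only certificates,*
$$\sup\mathbb E r^2\ge S^2/4,\qquad\sup\mathbb P(r>t)\ge\alpha(t)/2\quad\text{for each }t\ge0.$$

*Proof.* For $k=1$, Lemma 3.6(c) shows that
$$r=\sigma\inf\{|\Lambda(g(x))-\Lambda(v)|:\ v\in(-1,1)\text{ is not 1-correct}\}$$
is a mean-only certificate.

Let $h=\operatorname{sign}f$ with $f$ 1-Lipschitz, and suppose $f(x)>0>f(y)$. As $\sigma\to0$, we have $g(x)\to1$ and $g(y)\to-1$, so the decision threshold $(g(x)+g(y))/2$ tends to zero. Also,
$$\frac{1-g(x)}2\le\mathbb P(\sigma\|Z\|\ge f(x)).$$
Both $\log\mathbb P(\|Z\|\ge u)$ and $\log\Phi(-u)$ are asymptotic to $-u^2/2$ as $u\to\infty$. Hence $\liminf_{\sigma\to0}r\ge f(x)$.

For the first claim, take a 1-Lipschitz $f_0$ with median zero and positive variance (if there is none, $S=0$). After a possible change of sign, $\mathbb E(f_0)_+^2\ge\frac12\operatorname{Var}f_0$. Use $f=f_0-\eta$ for small $\eta>0$. Since $\mathbb P(f(Y)<0)\ge1/2$, Fatou's lemma gives
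$$\liminf_{\sigma\to0}\mathbb E r^2\ge\tfrac12\mathbb E(f_0-\eta)_+^2.$$
Let $\eta\to0$ and optimize over $f_0$.

For the second claim, use $f=\operatorname{dist}(\cdot,H)-\eta$ with $\mathcal D(H)\ge1/2$. In the same way,
$$\liminf_{\sigma\to0}\mathbb P(r>t)\ge\tfrac12\mathbb P(\operatorname{dist}(X,H)>t+\eta).$$
Let $\eta\to0$ and optimize over $H$. ∎

### 4.2. One more statistic removes the ceiling

Let $\lambda$ be the largest eigenvalue of $\operatorname{Cov}h(x+\sigma Z)$. Define
$$r_{\rm cov}=\sigma\sqrt{\log\left(1+\frac{m_+^2}{4\lambda}\right)}.$$
Let $m_0$ be the margin of the query computed on the raw images, and put $\kappa=\mathbb E\|Z\|/\sqrt d$. Hölder's inequality gives $(\mathbb E\|Z\|)^2\ge(\mathbb E\|Z\|^2)^3/\mathbb E\|Z\|^4$, so $\kappa^2\ge d/(d+2)\ge1/2$.

**Proposition 4.2.** *The radius $r_{\rm cov}$ is valid for every encoder. For $h(z)=z/\|z\|$ and any fixed query and gallery with $0<m_0<\infty$,*
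$$\lim_{\sigma\to\infty}r_{\rm cov}=\frac{\kappa m_0}2,\qquad\lim_{\sigma\to\infty}r_{\rm RG}=\sqrt{\frac\pi{8d}}\,\kappa m_0.$$
*In the two-image test, this encoder has $\liminf_{\sigma\to\infty}\mathbb E r_{\rm cov}^2\ge\frac14\operatorname{tr}\operatorname{Cov}\mathcal D$. Every valid radius, however computed, has $\mathbb E r^2\le2\operatorname{tr}\operatorname{Cov}\mathcal D$.*

*Proof.* The likelihood ratio of a Gaussian shift by $\delta$ has variance $e^{\|\delta\|^2/\sigma^2}-1$. Cauchy–Schwarz in each embedding direction gives
$$\|g(x+\delta)-g(x)\|^2\le\lambda\big(e^{\|\delta\|^2/\sigma^2}-1\big).$$
For $\|\delta\|<r_{\rm cov}$, the embedding moves by less than $m/2$, so the margin stays positive.

For $h(z)=z/\|z\|$, homogeneity gives $g(x)=Th(x/\sigma)$. The smooth map $Th$ vanishes at zero, and its derivative there is $\mathbb E[h(Z)Z^\top]=(\kappa/\sqrt d)I$. Thus $\sigma m\to\kappa m_0/\sqrt d$. Also $\lambda\to1/d$, because $h(Z)$ is uniform on the sphere. Substitution gives both limits.

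In the two-image test, $m_0=\|X-Y\|$ and $\mathbb Em_0^2=2\operatorname{tr}\operatorname{Cov}\mathcal D$. Fatou's lemma gives the lower bound. The perturbation $Y-X$ always causes failure, which gives the upper bound. ∎

The table summarizes the two-image test, optimized over encoders and noise levels.

| Information used | Optimal $\mathbb E r^2$, any $\mathcal D$ | For $\mathcal D=\mathcal N(0,\Sigma)$ |
|---|---|---|
| Means, with a one-bit encoder | $\Theta(S^2)$ | $\Theta(\lambda_{\max}(\Sigma))$ |
| Means, with any encoder | $\Theta(S^2)$ | $\Theta(\lambda_{\max}(\Sigma))$ |
| Means and $\lambda$ | $\Theta(\operatorname{tr}\operatorname{Cov}\mathcal D)$ | $\Theta(\operatorname{tr}\Sigma)$ |
| The whole encoder and all images | $\Theta(\operatorname{tr}\operatorname{Cov}\mathcal D)$ | $\Theta(\operatorname{tr}\Sigma)$ |

The last column uses the Gaussian Poincaré inequality. Coordinate functions show that $S^2\ge\operatorname{tr}\operatorname{Cov}\mathcal D/d$, so the gap in mean squared radius is always $O(d)$.

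### 4.3. Large galleries

Suppose $\mathcal D$ is the image of a standard Gaussian under an $L$-Lipschitz generator. The Gaussian Poincaré and isoperimetric inequalities give $S\le L$ and $\alpha(t)\le\frac12e^{-t^2/(2L^2)}$. The ceiling is then independent of the latent dimension. For standard Gaussian data, it is attained even with exponentially many negatives.

**Corollary 4.3.** *Let $\mathcal D=\mathcal N(0,I_d)$. Let the query have law $\mathcal D$, and let the gallery consist of a positive copy of it and $N\ge1$ independent negatives from $\mathcal D$.*

*(a) For every encoder, noise level and mean-only certificate, $\mathbb P(r>C(1+t))\le e^{-t^2/2}$ for all $t\ge0$.*

*(b) Let $h(z)=z/\|z\|$, and let $\sigma$ be sufficiently large in terms of $d$ and $N$. With probability at least $1-2Ne^{-d/16}$, both $r_{\rm RG}\ge0.4$ and $r_{\rm cov}\ge\sqrt d/3$.*

*Proof.* Part (a) is Theorem 3.8(i). For (b), each squared distance from the query to a negative has law $2\chi_d^2$, and $\mathbb P(\chi^2_d\le d/2)\le e^{-d/16}$ (Laurent & Massart, 2000). So $m_0>\sqrt d$ with probability at least $1-Ne^{-d/16}$. On this event, the limits of $r_{\rm RG}$ and $r_{\rm cov}$ in Proposition 4.2 exceed $\sqrt\pi/4>0.4$ and $\sqrt{d/8}>\sqrt d/3$, respectively. Fatou's lemma completes the proof. ∎

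On this data, RetrievalGuard is within a constant factor of the best mean-only method. Yet the model it certifies is robust at a radius larger by a factor of order $\sqrt d$.

## 5. Conclusion

When the encoder is fixed before the test images are drawn, mean-only certification of Gaussian-smoothed retrieval is limited by the spread of the data. On two-image galleries, one bit attains this limit up to a constant for every distribution with finite second moment, and one covariance eigenvalue suffices to reach the order of the best true radius.

The ceiling does not cover certificates that inspect raw images, individual noisy embeddings or network weights. Our examples use exact statistics and extreme noise levels, and we make no claim about their practical cost. It remains open to find the optimal constant and to determine the optimum for large galleries under a general distribution.

## A. Proof of Lemma 3.3

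The case $\mu=\nu$ is trivial. The reflection $z\mapsto t-z$ exchanges $\mu$ and $\nu$, so assume $a=\|\mu\|\ge b=\|\nu\|$.

It suffices to find, in any dimension, a $\mathbb B$-valued map $F$ and a shift $w$ with $\|w\|\le6\rho(\mu,\nu)$, $TF(0)=\mu$ and $TF(w)=\nu$. Indeed, we can add an unused coordinate to make $\|w\|=t$, and then integrate out the directions orthogonal to $w$.

**The chord construction.** Let the line through two distinct points of $\mathbb B^\circ$ meet the sphere at $v_0,v_1$, and put $l=\|v_1-v_0\|$. Write the two points as $v_p$ and $v_q$, where $v_p=(1-p)v_0+pv_1$. Then
$$\varepsilon(v_p)=l^2p(1-p),\qquad\|v_p-v_q\|=l|p-q|.\tag{9}$$
Consider the map equal to $v_1$ for $z\ge-\Phi^{-1}(p)$ and to $v_0$ elsewhere. Its smoothing equals $v_p$ at zero and $v_q$ at the shift $\Phi^{-1}(q)-\Phi^{-1}(p)$.

**Case 1: $a\le1/2$.** Apply the chord construction to $\mu,\nu$. By (9) and $l\le2$, we have $p,q\in[1/4,3/4]$ and $l\ge\sqrt3$. On this interval $(\Phi^{-1})'\le4$, so the shift has length at most $4\|\mu-\nu\|/\sqrt3$. Since $\|\mu-\nu\|\le1$, we have $\rho^2\ge(\log2)\|\mu-\nu\|^2$. The length is therefore at most $3\rho$.

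**Case 2: $a>1/2$.** We use one coordinate to change the norm and another to change the direction. Put
$$R=\frac{1+a}2,\qquad\mu'=\frac Ra\mu,\qquad\nu'=\frac Rb\nu,$$
with $\nu'=\mu'$ if $b=0$. Let $f_2$ and $t_2$ be the chord map and shift for $\mu',\nu'$. If these points coincide, take $f_2\equiv\mu'$ and $t_2=0$. Define
$$F(z_1,z_2)=\operatorname{sign}\big(z_1+\Lambda(a/R)\big)f_2(z_2),\qquad t_1=\Lambda(b/R)-\Lambda(a/R).$$
Since $\mathbb E\operatorname{sign}(G+\Lambda(u))=u$, we have $TF(0,0)=\mu$ and $TF(t_1,t_2)=\nu$.

To bound $t_1$, let $I=\Phi'\circ\Phi^{-1}$. This function is concave, vanishes at zero and increases on $[0,1/2]$. Moreover, $\Lambda'(u)=1/(2I(\frac{1-u}2))$. For $0\le u\le a$,
$$1-u/R\ge R-u\ge(1-u)/2,$$
and hence $\Lambda'(u/R)\le2\Lambda'(u)$. Integrating over $[b,a]$ and using $R\ge3/4$ gives
$$|t_1|\le\tfrac83\big(\Lambda(a)-\Lambda(b)\big).$$

To bound $t_2$, assume $\mu'\ne\nu'$. Their norms are equal, so $q=1-p$ and $|p-q|=\mathbb P(|G|\le|t_2|/2)$. Comparing the Gaussian measure of a square with that of its inscribed disk gives $(p-q)^2\ge1-e^{-t_2^2/8}$. By (9),
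$$e^{t_2^2/8}\le\frac1{4p(1-p)}=1+\frac{\|\mu'-\nu'\|^2}{4(1-R^2)}.$$
The triangle inequality gives
$$\|\mu'-\nu'\|\le\frac Ra\big(\|\mu-\nu\|+a-b\big)\le3\|\mu-\nu\|,$$
and $1-R^2\ge(1-a^2)/2$. Therefore
$$t_2^2\le8\log\left(1+\frac92\cdot\frac{\|\mu-\nu\|^2}{\varepsilon(\mu)}\right)\le36\log\left(1+\frac{\|\mu-\nu\|^2}{\varepsilon(\mu)}\right).$$
Adding the two bounds gives $t_1^2+t_2^2\le36\rho(\mu,\nu)^2$. ∎

## B. Proof of Lemma 3.6

The case $x=y$ is immediate. Otherwise let $G=\langle Z,y-x\rangle/t$ and $L_s=e^{sG-s^2/2}$. Then $L_t$ is the likelihood ratio of the shift from $x$ to $y$, and $\|L_s\|_p=e^{(p-1)s^2/2}$.

(a) By Hölder's inequality,
$$\|f\|_{3/2,y}^{3/2}=\mathbb E\big[\|f(x+Z)\|^{3/2}L_t\big]\le\|f\|_{2,x}^{3/2}\,\|L_t\|_4=\|f\|_{2,x}^{3/2}\,e^{3t^2/2}.$$

(b) We have $Tf(y)-Tf(x)=\mathbb E[f(x+Z)(L_t-1)]$ and $L_t-1=\int_0^t(G-s)L_s\,ds$. Since $\|G\|_6\le2$,
$$\|L_t-1\|_3\le\int_0^t\|G-s\|_6\|L_s\|_6\,ds\le t(2+t)e^{5t^2/2}\le3te^{3t^2}.$$
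Now apply Hölder's inequality with exponents $3/2$ and $3$.

(d) Rotational invariance gives $\mathbb E_\xi\big[\xi\,\|v\|\operatorname{sign}\langle\xi,v\rangle\big]=\sqrt{2/\pi}\,v$. For each unit vector $e$, Fubini's theorem then yields
$$\langle e,Tf(x)-Tf(y)\rangle=\sqrt{\pi/2}\ \mathbb E_\xi\big[\langle e,\xi\rangle\,(u_\xi(x)-u_\xi(y))\big].$$
Apply Cauchy–Schwarz and take the supremum over $e$. ∎
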